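# Sample Efficient Reinforcement Learning with Order-Invariant Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes reinforcement learning (RL) with an arbitrary supervised learner that ignores the order of its data. The main result is a de Finetti inequality for adaptive data. If each of $n$ observations is drawn from a distribution chosen, with full knowledge of the past, from a family of linear dimension $d$, then the law of the shuffled sample is at most $\binom{n+d-1}{n}$ times a mixture of i.i.d. laws. The constant is sharp, and neither mixing nor restarts are needed. For model-based RL, it follows that every PAC model learner yields sample efficient exploration of low-rank MDPs from a single trajectory, without confidence estimates. For model-free RL, it follows that every order-invariant PAC learner trained on its own bootstrapped targets can need exponentially many samples in the horizon. We also give nearly matching bounds on how much resets and relabeling reduce this cost.

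## 1. Introduction

Function approximators in RL are usually borrowed from supervised learning, where their guarantees assume i.i.d. data. An agent's data violates this assumption in two ways. Its inputs depend on its past, and in model-free RL its labels depend on its own estimates.

Grande et al. (2014) studied both effects for Gaussian Processes (GPs). They analyzed GPs in the KWIK framework (Li et al., 2011) and concluded that the model-based algorithm GP-Rmax (Jung & Stone, 2010) is sample efficient. They also showed that a GP fed with Q-learning targets converges exponentially slowly, and proposed an algorithm, DGPQ, that repeatedly resets the GP. Their arguments use the closed form of the GP posterior. This paper shows that both phenomena extend to all PAC learners that are *order-invariant*, meaning that they treat their data as a multiset.

Our first and main contribution (Theorem 1) is that such a learner can barely distinguish adaptive data from i.i.d. data. Whenever the conditional distributions of the data span $d$ dimensions, every i.i.d. guarantee survives, with $\log\frac1\delta$ increased by at most $(d-1)\log(n+1)$. This covers the states visited by any agent in any MDP of rank $d$. Any learner can be made order-invariant by shuffling its input, so the theorem also gives a precise sense in which shuffling a replay buffer produces i.i.d. data.

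The second contribution is in model-based RL. In low-rank MDPs, we show that an ordinary PAC learner can take the place of a KWIK learner (Theorems 2 and 3). The learner is a black box, and the agent is never restarted and never sees the low-rank features.

The third contribution is in model-free RL. Let $H=1/(1-\gamma)$. We show that every order-invariant PAC learner can require about $\epsilon^{-H}$ bootstrapped labels to reach accuracy $\epsilon$. Using $K$ resets divides the exponent by $K+1$, whereas relabeling the entire data set saves only a constant factor per pass (Theorems 4 and 5).

The two consequences have the same cause. An order-invariant learner behaves as though its data came i.i.d. from the average of all past distributions. When the target is a fixed model, this is the desired behavior. When the target is a moving value estimate, it keeps the learner tied to its old errors.

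## 2. Background

We first fix notation for RL and for supervised learners, and then discuss earlier work.

### 2.1. Reinforcement Learning

An MDP has a measurable state space $S$, a finite action set $A$ and a discount factor $\gamma<1$. Taking the pair $x=(s,a)$ produces an outcome $(r,s')\sim M(\cdot|x)$, and $T(\cdot|x)$ denotes the law of $s'$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The backup of a function $V$ is $(\mathcal BV)(x)=\mathbb E[r+\gamma V(s')\mid x]$, so that $Q^*=\mathcal BV^*$.

For a signed measure $\mu$, let $\|\mu\|_+$ be the mass of its positive part. For probability measures, $\|P-Q\|_+$ is the total variation distance.

**Definition 1** An MDP has **rank** at most $d$ if the measures $T(\cdot|x)$ span a linear space of dimension at most $d$.

Examples include MDPs with $d$ states, block MDPs with $d$ latent states, and linear MDPs with known or unknown features (Jin et al., 2020; Agarwal et al., 2020). The rewards need not have any structure.

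**Definition 2** Let an agent follow a single trajectory, and let $V_t$ be its expected discounted return from step $t$, given the history up to $s_t$. Its **average loss** over $N$ steps is $\frac1N\sum_{t\le N}\mathbb E[V^*(s_t)-V_t]$.

If the average loss is at most $\epsilon\delta$, then the expected fraction of steps that are not $\epsilon$-optimal is at most $\delta$. This is weaker than the PAC-MDP criterion (Strehl et al., 2009), which bounds the number of such steps over all time. We use it because a PAC learner is always allowed to err on a small set of states.

### 2.2. Order-Invariant Learners

A learner maps a sample $z_1,\dots,z_n$ to a hypothesis $h$, possibly using fresh randomness. Each hypothesis has an error $\mathrm{err}(h,P)\in[0,1]$ under a data distribution $P$.

**Definition 3** A learner is **order-invariant** if permuting the sample does not change the law of $h$. It has **rate** $\rho(n,\delta)\le1$ on a set of distributions if, for each $P$ in the set, training on $n$ i.i.d. draws from $P$ gives $\mathrm{err}(h,P)\le\rho(n,\delta)$ with probability at least $1-\delta$. It is **PAC** if $\rho(n,\delta)\le\alpha$ whenever $n$ exceeds a fixed polynomial in $\frac1\alpha$ and $\log\frac1\delta$.

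GP regression is order-invariant, as is Bayesian inference with any prior and any i.i.d. likelihood. We use two kinds of learner.

- A **model learner** receives triples $(x,r,s')$, where $x$ has an arbitrary distribution and $(r,s')\sim M(\cdot|x)$. It returns a model $\hat M$, whose error is $\mathbb E_x\|\hat M(\cdot|x)-M(\cdot|x)\|_+$. The model $\hat M$ need not have low rank.
- A **mean learner** receives labels $y$ with an arbitrary distribution on $[0,1]$. It returns $h\in[0,1]$, whose error is $|h-\mathbb Ey|$. A clipped GP posterior mean at a single input is an example.

### 2.3. Related Work

I.i.d. guarantees are classically extended to dependent data by blocking, which requires mixing (Yu, 1994). For adaptive distributions with bounded densities, Haghtalab et al. (2021) embed the sample in a larger i.i.d. sample, which controls monotone statistics. Block et al. (2024) analyze empirical risk minimization in that setting and show that its cumulative error can grow polynomially even for VC classes. Theorem 1 makes a stronger assumption than bounded densities, but it applies to every symmetric statistic and preserves fast rates.

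Several special cases and relatives of Theorem 1 are known. On an alphabet of size $d$, the factor $\binom{n+d-1}{n}$ comes from counting types, and it has a quantum analogue (Christandl et al., 2009). For a constant distribution in a simplex, the inequality is the universal portfolio bound of Cover & Ordentlich (1996). For independent, non-adaptive draws, related comparisons with i.i.d. samples follow from permanent bounds for low nonnegative rank (Anari et al., 2021) and from the work of Han & Niles-Weed (2024). To our knowledge, no earlier inequality of this kind allows adaptive draws on an arbitrary space at a cost depending only on linear dimension.

RL algorithms commonly obtain i.i.d. data by restarting from a fixed distribution (Agarwal et al., 2020; Zanette & Wainwright, 2022; Rohatgi & Foster, 2025). KWIK-Rmax needs no restarts, but its learner must cope with adversarial inputs and report its own uncertainty (Li et al., 2011). Our exploration bonus adapts two existing ideas: charging model error to the preceding step (Agarwal et al., 2020; Uehara et al., 2022), and measuring novelty by next-state coverage (Amortila et al., 2024).

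The slowness of Q-learning with step size $1/n$ is due to Szepesvári (1997) and Even-Dar & Mansour (2003). Grande et al. (2014) reduce the GP case to it, while step sizes that favor recent labels are efficient (Jin et al., 2018). A recent preprint (arXiv:2612.28764) shows that order-invariant parametric update rules must have an exponential-family form. Our lower bound assumes no update rule, parametrization or continuity.

## 3. Order-Invariant Learners for Model-Based RL

We first compare adaptive samples with i.i.d. samples. We then turn an i.i.d. learner into an online predictor and use that predictor to explore.

### 3.1. Shuffled Experience Is Nearly I.I.D.

Let $\mathcal P$ be a compact convex set of probability measures whose linear span $W$ has dimension $d$. Write $dP$ for the uniform distribution on $\mathcal P$, that is, its normalized $(d-1)$-dimensional volume.

**Definition 4** A sequence $z_1,z_2,\dots$ adapted to a filtration $(\mathcal F_t)$ is a **$\mathcal P$-process** if the conditional law $P_t$ of $z_t$ given $\mathcal F_{t-1}$ always lies in $\mathcal P$.

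Draw $P_0$ uniformly from $\mathcal P$, $\xi_0\sim\mathrm{Gamma}(d,1)$ and $\xi_1,\dots,\xi_n\sim\mathrm{Exp}(1)$, independently of each other and of the process. The **effective distribution** is the randomly weighted time average

$$\tilde P=\frac{\sum_{t=0}^n\xi_tP_t}{\sum_{t=0}^n\xi_t}.$$

**Theorem 1** For every $\mathcal P$-process and every measurable $G(z_1,\dots,z_n,P)\ge0$ that is symmetric in $z_1,\dots,z_n$,

$$\mathbb E\,G(z_{1:n},\tilde P)\le\binom{n+d-1}{n}\int_{\mathcal P}\mathbb E_{z\sim P^{\otimes n}}G(z,P)\,dP.\tag1$$

For every $n$ and $d$, there is an example in which equality holds.

**Proof** By monotone convergence we may assume that $G$ is bounded. Let $C=\{cP:c\ge0,\ P\in\mathcal P\}$, a closed convex cone in $W$. Write $|u|$ for the total mass of $u\in C$, and set $G(z,u)=G(z,u/|u|)$.

Normalize Lebesgue measure on $W$ so that $\int_Ce^{-|u|}du=1$. In the coordinates $u=cP$, this measure is proportional to $c^{d-1}dc\,dP$. Hence $e^{-|u|}du$ on $C$ is the law of $\xi_0P_0$.

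Put $w_t=\sum_{i=1}^t\xi_iP_i$ and

$$\Phi_t=\frac1{(n-t)!}\int_Ce^{-|u|}\int G(z_{1:t},y,w_t+u)\,u^{\otimes(n-t)}(dy)\,du .$$

Then $\mathbb E\Phi_n$ is the left side of (1). Since $\mathbb E\xi_0^n/n!=\binom{n+d-1}{n}$, the constant $\Phi_0$ is the right side. It remains to show that $\Phi_t$ is a supermartingale.

Condition on $\mathcal F_{t-1}$ and $\xi_1,\dots,\xi_{t-1}$. Write $P=P_t$, $k=n-t+1$ and $G_v(y)=G(z_{1:t-1},y,w_{t-1}+v)$, a symmetric function of $k$ points. Averaging over $z_t\sim P$ and $\xi_t=s$ gives

$$\frac1{(k-1)!}\int_0^\infty\!\!\int_Ce^{-s-|u|}\int G_{u+sP}\,d\big(P\otimes u^{\otimes(k-1)}\big)\,du\,ds .\tag2$$

Substitute $v=u+sP$. Then $v\in C$ and $|v|=s+|u|$. For fixed $v\in C$, the values $s\ge0$ with $v-sP\in C$ form a bounded interval $[0,s_v]$.

Define the polynomial $g_v(s)=\int G_v\,d(v-sP)^{\otimes k}$. By the symmetry of $G_v$,

$$g_v'(s)=-k\int G_v\,d\big(P\otimes(v-sP)^{\otimes(k-1)}\big).$$

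Therefore (2) equals

$$\frac1{k!}\int_Ce^{-|v|}\big(g_v(0)-g_v(s_v)\big)\,dv .$$

The measure $v-s_vP$ is nonnegative, so $g_v(s_v)\ge0$. Dropping this term leaves exactly $\Phi_{t-1}$, which proves (1).

For equality, let $\mathcal P$ contain all distributions on $d$ symbols. Let the sequence be deterministic, and let $G$ be the indicator of its histogram. Under the uniform mixture, all $\binom{n+d-1}{n}$ histograms are equally likely, so both sides equal one. ∎

To apply the theorem, let $G(z,P)$ be the probability that an order-invariant algorithm, run on $z$, violates its guarantee for $P$. A failure probability of $\delta$ on i.i.d. data becomes at most $(n+1)^{d-1}\delta$ on adaptive data, with $\tilde P$ as the data distribution.

For example, suppose that regression inputs form a $\mathcal P$-process and that labels have a fixed conditional law. A GP confidence interval at a fixed test point, proved for non-adaptive inputs, remains valid after this change in $\delta$, whatever the kernel. For unrestricted adaptive inputs, some kernels require much wider intervals (Hu & Simchi-Levi, 2026).

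### 3.2. Online Prediction with an I.I.D. Learner

Assume now that $\mathrm{err}(h,P)=\int\ell_h\,dP$ for a function $\ell_h$ with values in $[0,1]$, as is the case for model learners. Fix a $\mathcal P$-process and an order-invariant learner with rate $\rho$ on $\mathcal P$. Let $h_n$ be its output on $z_{1:n}$, with $h_0$ arbitrary.

**Lemma 1** With probability at least $1-16(n+1)^{d-1}\delta$,

$$\sum_{t=1}^n\mathrm{err}(h_n,P_t)\le32(n+d)\rho(n,\delta).$$

**Proof** Condition on the process and on $h_n$. Let $e_t=\mathrm{err}(h_n,P_t)$, $\sigma=\sum_{t=1}^ne_t$ and $Y=\sum_{t=1}^n\xi_te_t$. Then $\mathbb EY=\sigma$ and $\mathbb EY^2\le2\sigma^2$, so the Paley–Zygmund inequality gives $Y\ge\sigma/2$ with probability at least $1/8$. By Markov's inequality, $\sum_{t=0}^n\xi_t>16(n+d)$ with probability at most $1/16$.

Thus $\mathrm{err}(h_n,\tilde P)\ge\sigma/(32(n+d))$ with conditional probability at least $1/16$. By Theorem 1, the event $\mathrm{err}(h_n,\tilde P)>\rho(n,\delta)$ has probability at most $(n+1)^{d-1}\delta$. Combining the two bounds proves the lemma. ∎

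Lemma 1 controls the error on past distributions. The next theorem controls the error on the upcoming one, using an $\ell_1$ potential argument of the kind in Liu et al. (2022). For a horizon $N$, define

$$\beta=1+32\max_{1\le n\le N}(n+d)\,\rho\Big(n,\tfrac1{16(N+1)^{d+1}}\Big),\qquad \mathcal E=2\beta d\log_2(N+1)+1 .$$

**Theorem 2** With probability at least $1-\frac1{N+1}$,

$$\sum_{t\le n}\mathrm{err}(h_n,P_t)\le\beta\quad\text{for all }n\le N.\tag3$$

Moreover, $\mathbb E\sum_{t\le N}\mathrm{err}(h_{t-1},P_t)\le\mathcal E$.

**Proof** Lemma 1 and a union bound give (3). Suppose that (3) holds. Define the symmetric convex bodies

$$B=\mathrm{conv}(\mathcal P\cup-\mathcal P),\qquad B_t=\beta B+\sum_{i<t}[-P_i,P_i],$$

and let $g_t$ be the least $g$ with $P_t\in gB_t$. Note that $g_t\le1$.

The linear functional $u\mapsto\int\ell_{h_{t-1}}du$ is at most $2\beta$ on $B_t$, by (3). Hence $\mathrm{err}(h_{t-1},P_t)\le2\beta g_t$.

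By symmetry and convexity, each chord of $B_t$ parallel to $P_t$ has length at most $2/g_t$, in units of $P_t$. Passing to $B_{t+1}$ lengthens each such chord by $2$. The volume therefore grows by a factor of at least $1+g_t\ge2^{g_t}$.

Since $B_1=\beta B$ and $B_{N+1}\subseteq(\beta+N)B$, we obtain $\sum_tg_t\le d\log_2(N+1)$. The failure of (3) adds at most one to the expectation. ∎

For instance, a learner with rate $O((v\log n+\log\frac1\delta)/n)$ has cumulative error $O(d(v+d)\log^2N)$. This covers realizable VC classes that have no finite KWIK bound.

### 3.3. PAC-Rmax

Algorithm 1 trains the model on occasional *probes*, which are steps with a uniformly random action. Probes are never consecutive, so the stored transitions do not overlap. The algorithm also accumulates a measure $\hat\nu$, the sum of its predictions of where the probes would land. A pair earns a bonus for any predicted next-state mass that $\hat\nu$ has not yet covered $m$ times. As in the analysis of GP-Rmax, we assume an exact planner.

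**Algorithm 1** PAC-Rmax

1. **Input:** an order-invariant model learner, a probability $\kappa$ and a threshold $m$.
2. Start with an empty data set, $\hat\nu=0$ and any model $\hat M$. Let $\hat T$ denote the next-state law of $\hat M$.
3. At each step $t$:
   - Set $b(x)=\|\hat T(\cdot|x)-\hat\nu/m\|_+$. Let $\pi$ be optimal in $\hat M$ for the rewards $r+b$.
   - Draw $c_t\sim\mathrm{Bernoulli}(\kappa)$.
   - If $t\ge2$, $c_t=1$ and $c_{t-1}=0$, make a probe. Take a uniform action, store $(s_t,a_t,r_t,s_{t+1})$, add $\hat T(\cdot|x_{t-1})$ to $\hat\nu$, and then retrain $\hat M$.
   - Otherwise take $a_t=\pi(s_t)$.

For the current model, define

$$e(s)=\max_a\|\hat M(\cdot|s,a)-M(\cdot|s,a)\|_+,\qquad\zeta=\frac1m\int e\,d\hat\nu .$$

**Lemma 2** Let $\mathbb E_\pi$ refer to running $\pi$ in the true MDP from $s_0=s$. Then

$$V^*(s)-V^\pi(s)\le2H\zeta+4H\,\mathbb E_\pi\sum_{j\ge0}\gamma^j\big(b(x_j)+e(s_j)\big).$$

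**Proof** Since $0\le e\le1$, every pair $x$ satisfies $\int e\,d\hat T(\cdot|x)\le b(x)+\zeta$.

For a stationary policy $\pi'$, let $\hat V^{\pi'}$ and $\hat B^{\pi'}$ be its expected discounted reward and bonus in $\hat M$. Unroll the difference of the two Bellman equations along trajectories of $\hat M$. Because $r+\gamma V^{\pi'}(s')\in[0,1]$, this gives

$$|V^{\pi'}(s)-\hat V^{\pi'}(s)|\le\hat{\mathbb E}_{\pi'}\sum_j\gamma^je(s_j)\le e(s)+\hat B^{\pi'}(s)+H\zeta .$$

Apply this to $\pi^*$ and to $\pi$. As $\pi$ maximizes $\hat V+\hat B$,

$$V^*(s)-V^\pi(s)\le2\hat B^\pi(s)+2e(s)+2H\zeta .$$

Finally, $\hat B^\pi\in[0,H]$, so unrolling along trajectories of $M$ gives $\hat B^\pi(s)\le\mathbb E_\pi\sum_j\gamma^j(b(x_j)+He(s_j))$. ∎

**Theorem 3** Let the MDP have rank at most $d$, and suppose that $\theta=(d^2|A|\mathcal E/N)^{1/4}<1$. With $\kappa=\theta^2/d$ and $m=\kappa^2N/\theta$, the average loss of PAC-Rmax over $N$ steps is $O(H^3\theta)$. For any PAC model learner, it is at most $\epsilon$ for some $N$ polynomial in $d$, $|A|$, $H$ and $1/\epsilon$.

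**Proof** A subscript $t$ marks a quantity at the start of step $t$. The parameters satisfy $\kappa^2N=|A|\mathcal E=\theta m\ge1$ and $\kappa\le\theta$.

*The probes form a $\mathcal P$-process.* For a probe at step $t$, condition on the history through $x_{t-1}$ and on $c_t$. This determines all earlier probes and $\hat M_t$, because step $t-1$ is not a probe. The new sample consists of $s_t\sim T(\cdot|x_{t-1})$, a uniform action and an outcome from $M$. Its law is a fixed linear image of $T(\cdot|x_{t-1})$, so these laws span at most $d$ dimensions. Take $\mathcal P$ to be their closed convex hull. Under such a law, the error of a model is at least $\frac1{|A|}\int e\,dT(\cdot|x_{t-1})$.

*Model error.* By Theorem 2, the expected sum of $e_t(s_t)$ over probes at steps $t\le N$ is at most $|A|\mathcal E$. A step $t\ge2$ with $c_{t-1}=0$ is a probe with probability $\kappa$, independently of $e_t(s_t)$. Hence

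$$\sum_{t\le N}\mathbb E\,e_t(s_t)\le|A|\mathcal E/\kappa+\kappa N+1\le3\kappa N.\tag4$$

*Coverage error.* Let $\nu_t$ be the sum of the true laws $T(\cdot|x_{i-1})$ over probes at steps $i<t$. For $t\le N$, both $\|\hat\nu_t-\nu_t\|_+$ and $\|\nu_t-\hat\nu_t\|_+$ are at most

$$D=\sum_{\text{probes }i\le N}e_{i-1}(s_{i-1}).$$

By (4), $\mathbb ED\le3\kappa^2N=3\theta m$. By (3), $\mathbb E\int e_t\,d\nu_t\le|A|\beta+1\le\theta m$. Therefore $\mathbb E\zeta_t\le4\theta$.

*Bonuses.* Let $u_t=\|T(\cdot|x_t)-\nu_t/m\|_+$. Then $b_t(x_t)\le u_t+e_t(s_t)+D/m$.

In the closed convex hull of the laws $T(\cdot|x)$, choose a basis of maximal absolute determinant, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every $T(\cdot|x)$ has coefficients in $[-1,1]$. It therefore has density at most one with respect to the sum of the basis, a measure of mass at most $d$.

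Let $p_i$ be the density of the state law of the $i$-th probe. Pointwise,

$$\sum_i\Big(p_i-\frac1m\sum_{l<i}p_l\Big)_+\le\sum_ip_i\,\mathbf 1\Big\{\sum_{l<i}p_l<m\Big\}\le m+1 .$$

So the sum of $u_t$ over steps that immediately precede a probe is at most $d(m+1)$. A step with $c_t=0$ precedes a probe with probability $\kappa$. This gives

$$\sum_{t\le N}\mathbb Eu_t\le d(m+1)/\kappa+\kappa N\le3\theta N,$$

and consequently $\sum_{t\le N}\mathbb E\,b_t(x_t)\le9\theta N$.

*Summation.* From step $t$ through step $t+j$, the agent follows $\pi_t$ with an unchanged model and bonus unless one of $c_t,\dots,c_{t+j}$ equals one. This exception has probability at most $(j+1)\kappa$. Lemma 2 therefore gives

$$\mathbb E[V^*(s_t)-V_t]\le2H\,\mathbb E\zeta_t+4H\sum_j\gamma^j\,\mathbb E\big[b_{t+j}(x_{t+j})+e_{t+j}(s_{t+j})\big]+O(\kappa H^3).$$

Sum over $t\le N$. Terms with $t+j>N$ contribute $O(H^3)$ in total, and the bounds above control the rest by $O(H^3\theta N)$.

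For a PAC learner and any $\alpha>0$, we have $\beta\le\mathrm{poly}(1/\alpha,d\log N)+32(N+d)\alpha$. Taking $\alpha$ to be a small multiple of $\epsilon^4/(H^{12}d^3|A|\log N)$ proves the last claim. ∎

## 4. Order-Invariant Learners for Model-Free RL

In model-free RL the labels change as the agent learns. We now describe the bootstrapping protocol, two standard repairs, and the MDPs used in our lower bound.

### 4.1. Naïve Bootstrapping, Relabeling and Resets

The agent stores a value function $\hat V$ whose values are multiples of $2^{-p}$ in $[0,1]$. For a pair $x$ it keeps a set of labels. The estimate $\hat Q(x)$ is the output of a mean learner, refitted whenever this set changes. Three operations are available.

- **Append.** After a transition $(r,s')$ from $x$, add the label $r+\gamma\hat V(s')$, using the $\hat V$ held before the transition. Naïve bootstrapping uses only this operation.
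- **Relabel.** Recompute every label in the set using the current $\hat V$, as in fitted Q-iteration.
- **Reset.** Replace the set by the labels of the next $m$ or more transitions from $x$, holding $\hat Q(x)$ fixed until they have arrived. This models the delay in DGPQ.

Every transition from $x$ contributes a label. No reset occurs before the first $m$ labels have arrived, and we count operations from that moment. Suppose that there have since been $J$ relabelings and $K$ completed resets, and that the successive label sets have reached sizes $n_0,\dots,n_K$. Define

$$F(g)=g^{J+K}\prod_{j=0}^K\Big(\frac m{n_j}\Big)^{1-g}.\tag5$$

Section 5 shows that the worst-case error is essentially $F(\gamma)$.

### 4.2. A Hard Family of MDPs

The one-state example of Grande et al. (2014) starts from an optimistic prior. An arbitrary learner need not start with an error, so our example hides the correct value until the label set is already large.

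Fix $\gamma\in[\frac34,1)$, $\eta\in(0,1]$ and $\epsilon\in(0,1)$, and put

$$\lambda=1-\gamma,\qquad\gamma'=\gamma-\eta\lambda,\qquad\alpha=\frac{\epsilon}{8H}.$$

Assume that $2^{-p}\le\alpha$. There are four states, and only the fork has more than one action. The integers $k$ and $m$ are chosen in Lemma 3.

- The **hub** is the start state, and $x$ denotes its only state-action pair. It moves to the fork with probability $\eta\lambda/\gamma$ and otherwise stays. Its reward is $\lambda/2$ plus independent noise with density proportional to $(1-u^2)^k$ on $|u|\le\lambda/2$.
- The **fork** has $10m$ actions. In the MDP $M_a$, action $a$ pays $\lambda$ and leads to the good state. All other actions pay $0$ and lead to the bad state. In $M_0$, every action pays $0$ and leads to the bad state.
- The **good** and **bad** states pay $\lambda$ and $0$ respectively. Each returns to the hub with probability $\alpha$ and otherwise stays.

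In all of these MDPs,

$$(\mathcal BV)(x)=\lambda/2+\gamma'V(\text{hub})+\eta\lambda V(\text{fork}).\tag6$$

We require that $\hat V(\text{hub})$ be $\hat Q(x)$ rounded to $p$ bits. The agent may use any rule to choose its actions, its values at the other three states, and the times at which it relabels or resets.

## 5. The Sample Complexity of Bootstrapping

A PAC guarantee says nothing directly about bootstrapped labels. A learner could even try to write time stamps into the low-order digits of its predictions, and later read the order of the data from its labels. The next lemma uses Theorem 1 to show that, with the reward noise above, no such scheme moves its output far from a plain average.

For a label set $D$, let $\mu(D)$ be the average of $(\mathcal BV)(x)$ over the functions $V$ that were used to compute its labels.

**Lemma 3** Fix an order-invariant PAC mean learner. There are $k$ and $m$, polynomial in $H$, $p$ and $1/\epsilon$, with the following property. Let $N=\lceil m\epsilon^{-2H}\rceil$. For every agent and every MDP in the family, with probability at least $0.95$,

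$$|\hat Q(x)-\mu(D)|\le3\alpha$$

at every fit with $|D|\ge m$ made within the first $N$ hub transitions and $N$ counted relabelings.

**Proof** Number the hub transitions $(r_i,s_i')$, and let $V^{(i)}$ be the agent's value function just before the $i$-th. Every label set that can occur has the form

$$\{r_i+\gamma V(s_i'):i_0<i\le i_1\}\ \cup\ \{r_i+\gamma V^{(i)}(s_i'):i_1<i\le i_2\},\tag7$$

where $i_0$ marks the last reset, and $i_1$ and $V$ describe the last relabeling since then, if any. There are at most $U=(N+1)^3(2^p+1)^4$ choices of $(i_0,i_1,i_2,V)$.

Fix one choice with $i_2-i_0\ge m$, whether or not the agent makes it. The labels in (7) form an adapted sequence in $[0,1]$ whose conditional means average to $\mu(D)$. By the Azuma–Hoeffding inequality, their sample mean is within $\alpha$ of $\mu(D)$ except with probability $2e^{-2m\alpha^2}$.

Let $G(D)$ be the probability that the learner's output on $D$ is more than $2\alpha$ from the sample mean of $D$. This function is symmetric. Suppose that

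$$\rho(n,\delta)\le\alpha\ \text{ for all }n\ge m,\qquad 2e^{-2m\alpha^2}\le\delta.\tag8$$

Then $\mathbb EG\le2\delta$ for i.i.d. samples of size at least $m$ from any law on $[0,1]$.

Let $\mathcal P$ consist of the laws on $[0,1]$ whose densities are polynomials of degree at most $2k$. Its span has dimension $2k+1$. Given the past and $s_i'$, a label has density proportional to $(1-(y-c)^2)^k$ on a window $|y-c|\le\lambda/2$ inside $[0,1]$. Normalizing the same polynomial on all of $[0,1]$ gives a law $P_c\in\mathcal P$.

Take $k\ge4H^2$. The integral of the polynomial over the window is then at least $\int_{|u|\le k^{-1/2}}(1-ku^2)\,du\ge k^{-1/2}$. Hence $P_c$ gives the complement of the window a mass

$$\tau_c\le\tau:=\sqrt k\,e^{-k/(4H^2)} .$$

Build an auxiliary sequence by replacing each label, with probability $\tau_c$, by a draw from $P_c$ conditioned to lie outside the window. The conditional law of each auxiliary label is a mixture of laws $P_c$, so this sequence is a $\mathcal P$-process. It differs from (7) with probability at most $N\tau$. Theorem 1 now gives

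$$\mathbb EG(D)\le N\tau+2(N+1)^{2k}\delta .$$

There are at most $2N$ fits, each with fresh randomness, and each uses one of the $U$ candidate sets. The total failure probability is therefore at most

$$2NU\big(N\tau+3(N+1)^{2k}\delta\big).$$

Choose $k$ and then $\delta$ to make this at most $0.05$. Since $\log N=O(\log m+H\log\frac1\epsilon+1)$, both $k$ and $\log\frac1\delta$ can be polynomial in $H$, $p$, $\log\frac1\epsilon$ and $\log m$. Condition (8) then asks only that $m\ge\mathrm{poly}(H,p,1/\epsilon,\log m)$, which has a polynomial solution. ∎

**Theorem 4** Fix any order-invariant PAC mean learner, and take $k$ and $m$ from Lemma 3. For every agent there is an MDP in the family in which, with probability at least $0.4$,

$$|\hat Q(x)-Q^*(x)|\ge\tfrac\eta4F(\gamma')-\epsilon\tag9$$

at all times after the $m$-th hub transition.

**Proof** The right side of (9) never increases. While it is positive, we have $J+K\le H\ln\frac1\epsilon$ and $n_j\le m\epsilon^{-H}$ for all $j$. Since $1+H\ln\frac1\epsilon\le\epsilon^{-H}$, all the fits that matter are covered by Lemma 3.

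Let $v_0$ and $v_1$ be the fixed points of (6) when $V(\text{fork})$ is $0$ and $1$ respectively. Then $v_1-v_0=\frac\eta{1+\eta}\ge\frac\eta2$. The good state has value at least $1-\alpha H$, and the bad state has value at most $\alpha H$. Hence $Q^*(x)\le v_0+\alpha H$ in $M_0$, and $Q^*(x)\ge v_1-\alpha H$ in each $M_a$.

At most $m$ fork actions are tried before the $m$-th hub transition. So there is an action $a$ that, in $M_0$, has been tried by then with probability at most $0.1$. Until it is tried, $M_0$ and $M_a$ behave identically.

Write $\mu=\mu(D)$. At the $m$-th hub transition, at least one of the following therefore holds:

1. In $M_0$, $\mu\ge\frac{v_0+v_1}2$ with probability at least $0.45$.
2. In $M_a$, $\mu<\frac{v_0+v_1}2$ with probability at least $0.45$.

Consider the first case, and intersect its event with that of Lemma 3. Define

$$X=\mu-v_0+\frac{4\alpha}{1-\gamma'},$$

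so that initially $X\ge\eta/4$. Lemma 3 and rounding give $\hat V(\text{hub})\ge\mu-4\alpha$. Also $\hat V(\text{fork})\ge0$. By (6), the backup behind any newly computed label satisfies

$$(\mathcal B\hat V)(x)-v_0+\frac{4\alpha}{1-\gamma'}\ge\gamma'(\mu-v_0-4\alpha)+\frac{4\alpha}{1-\gamma'}\ge\gamma'X .$$

A relabeling or reset thus leaves $X$ at least $\gamma'$ times its previous value. Appending the $i$-th label of a set leaves it at least

$$1-\frac{1-\gamma'}i\ge\Big(1-\frac1i\Big)^{1-\gamma'}$$

times its previous value. These factors telescope, giving $X\ge\frac\eta4F(\gamma')$. Finally,

$$\hat Q(x)-Q^*(x)\ge X-\frac{4\alpha}{1-\gamma'}-3\alpha-\alpha H\ge X-\epsilon .$$

The second case is symmetric, with $X=v_1-\mu+\frac{4\alpha}{1-\gamma'}$ and the bound $\hat V(\text{fork})\le1$. ∎

Theorem 4 converts into a sample bound. An error of at most $\epsilon$ requires $F(\gamma')\le8\epsilon/\eta$. Since $\gamma'\ge\frac12$, we have $\gamma'^{\,1/(1-\gamma')}\ge\frac14$. The AM–GM inequality then bounds the number of hub transitions:

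$$\sum_jn_j\ge(K+1)\,m\left[4^{-(J+K)}\Big(\frac\eta{8\epsilon}\Big)^{H/(1+\eta)}\right]^{1/(K+1)}.\tag{10}$$

For naïve bootstrapping this is $m(\eta/8\epsilon)^{H/(1+\eta)}$, in an MDP with four states and polynomially many actions.

The sample mean attains the corresponding rates. To separate this point from exploration, suppose that data arrives in *sweeps*, each of which samples every pair once using the same $\hat V$.

**Theorem 5** In any finite MDP, use the sample mean at every pair, and let $\hat V(s)$ be $\max_a\hat Q(s,a)$ rounded to $p$ bits, where $2^{-p}\le\alpha=\epsilon/(8H)$. Apply relabelings and resets to all pairs together, with each reset taking $m$ sweeps. For any $N$, there is $m=O\big(H^2\epsilon^{-2}(p|S|+\log(N|S||A|))\big)$ such that, with probability at least $0.95$,

$$\|\hat Q-Q^*\|_\infty\le\gamma^{J+K}\prod_{j=0}^K\Big(\frac{m+1}{n_j+1}\Big)^{1-\gamma}+\epsilon$$

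at all times between the $m$-th and the $N$-th sweep.

**Proof** Apply the Azuma–Hoeffding inequality to every set of the form (7), at every pair. A union bound shows that, with probability at least $0.95$, $\|\hat Q-\mu\|_\infty\le\alpha$ throughout. Here $\mu$ is the vector of average backups.

Put $X=\|\mu-Q^*\|_\infty-2\alpha H$, so that initially $X\le1$. Every new backup satisfies

$$\|\mathcal B\hat V-Q^*\|_\infty-2\alpha H\le\gamma(\|\mu-Q^*\|_\infty+2\alpha)-2\alpha H\le\gamma X .$$

A relabeling or reset therefore multiplies an upper bound on $X$ by $\gamma$. Appending the $i$-th label multiplies it by $1-\frac{1-\gamma}i\le(\frac i{i+1})^{1-\gamma}$. These factors telescope, and $\|\hat Q-Q^*\|_\infty\le X+3\alpha H\le X+\epsilon$. ∎

Up to the polynomial factors $m$ and the arbitrarily small $\eta$, the two bounds give the same trade-off. With $K$ resets and no relabeling, the exponent of $1/\epsilon$ is $H/(K+1)$. Without resets, each relabeling is worth a constant factor in the amount of data, and $H\ln\frac1\epsilon$ relabelings remove the exponential cost.

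## 6. Conclusions

Section 3 showed that adaptive data from a $d$-dimensional family is, after shuffling, dominated by an i.i.d. mixture with the sharp factor $\binom{n+d-1}{n}$. As a result, any PAC model learner supports sample efficient exploration of a low-rank MDP along one trajectory. Sections 4 and 5 used the same inequality to show that the exponential slowdown found for GPs by Grande et al. (2014) affects every order-invariant PAC mean learner. They also quantified how far resets and relabeling can repair it.

Theorem 3 assumes an exact planner and bounds average loss rather than a lifetime count of mistakes. Theorem 4 bounds the error of the value estimate, and it assumes that the affected pair has its own learner and that resets wait for $m$ samples. Whether Theorem 3 can retain the learner's full rate, rather than its fourth root, remains open.

## References

Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*, 2020.

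Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. In *ICML*, 2024.

Anari, N., Charikar, M., Shiragur, K., and Sidford, A. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. In *COLT*, 2021.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

Block, A., Rakhlin, A., and Shetty, A. On the performance of empirical risk minimization with smoothed data. In *COLT*, 2024.

Christandl, M., König, R., and Renner, R. Postselection technique for quantum channels with applications to quantum cryptography. *Physical Review Letters*, 102:020504, 2009.

Cover, T. M. and Ordentlich, E. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2):348–363, 1996.

Even-Dar, E. and Mansour, Y. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

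Grande, R. C., Walsh, T. J., and How, J. P. Sample efficient reinforcement learning with Gaussian processes. In *ICML*, 2014.

Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.

Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv preprint, 2024.

Hu, H. and Simchi-Levi, D. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? In *NeurIPS*, 2018.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

Jung, T. and Stone, P. Gaussian processes for sample efficient reinforcement learning with RMAX-like exploration. In *ECML*, 2010.

Li, L., Littman, M. L., Walsh, T. J., and Strehl, A. L. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 82(3):399–443, 2011.

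Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

*Order-invariant online learning forces an exponential family.* arXiv:2612.28764, 2026.

Rohatgi, D. and Foster, D. J. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. In *COLT*, 2025.

Strehl, A. L., Li, L., and Littman, M. L. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

Szepesvári, C. The asymptotic convergence-rate of Q-learning. In *NIPS*, 1997.

Uehara, M., Zhang, X., and Sun, W. Representation learning for online and offline RL in low-rank MDPs. In *ICLR*, 2022.

Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1):94–116, 1994.

Zanette, A. and Wainwright, M. J. Stabilizing Q-learning with linear architectures for provably efficient learning. In *ICML*, 2022.
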